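\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ls}{\operatorname{ls}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{The Price of Breaking Ties Arbitrarily}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Degenerate inputs can be ignored in the analysis of an optimization algorithm, provided that its ties are broken by symbolic perturbation. We ask what it costs to rebuild the algorithm so that \emph{every} way of breaking ties is safe. We consider finite decision trees on $n$ real weights whose branching functions are polynomials of unrestricted degree, and we count only branchings.

If the new tree may decide where its ties go, then $\lceil\log_2(n+1)\rceil$ additional tests suffice, whatever the original depth $T$. If it may not, then no bound in terms of $n$ alone exists: in every fixed dimension $n\ge3$, the worst-case number of additional tests is $\Theta(\sqrt T)$. For large $n$ it lies between $\Omega(n^2+\sqrt{nT})$ and $O(n^2+\sqrt{nT\log n})$, and the worst-case total depth is asymptotic to $T+n^2/2$. The lower bounds use continuous semialgebraic cost functions and hold even if the new tree may test arbitrary analytic functions. The upper bounds are existence results and do not limit the arithmetic work.
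\end{abstract}

\section{Introduction}

If a finite system of strict linear inequalities is solvable, then replacing $>$ by $\ge$ yields the closure of its solution set. For polynomials this fails. The point $0$ satisfies $x^2(x-1)\ge0$, although it is far from every solution of $x^2(x-1)>0$.

Suppose that an algorithm branches on the sign of this polynomial. On input $0$ it faces a tie. If it takes the negative branch, it behaves as on all nearby inputs, and their guarantees carry over by continuity. If it takes the positive branch, an analysis of the tie-free inputs says nothing about its output.

\paragraph{Motivation.}
Jacobs~\cite{Jacobs} showed that a \emph{null case}, that is, a set of weight vectors without interior points, can be left out of the analysis of an algorithm that breaks ties by symbolic perturbation. He also showed that every finite decision tree with continuous branching functions admits such a policy. In his model the policy is free, and it is always obeyed.

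Obeying it requires recognizing ties exactly. With the slightest absolute error in the comparisons, a tie can go either way, and the same tie can go different ways at different times. One then needs an algorithm that is safe under all policies at once. We call it \emph{tie-proof}. Can every algorithm that works outside a null case be made tie-proof, and how many additional comparisons does this take?

\paragraph{Our contribution.}
For linear branching functions the answer is yes, at no cost. The same is true if arbitrary continuous functions may be tested. We treat polynomials, the class for which symbolic perturbation was designed in computational geometry. Let $D(n,T)$ be the depth needed, in the worst case, for a tie-proof polynomial simulation of a polynomial tree of depth $T$ on $\RR^n$ (Definition~\ref{def:sim}). Degrees are unrestricted in both trees. For $n\ge3$ and $T\ge1$ we prove
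\begin{align*}
D(n,T)&\ge T+\sqrt{\lfloor (n-1)/2\rfloor\,T}-O(n+\log T),\\
D(n,T)&\ge T+n^2/2-O(n\log n),\\
D(n,T)&\le T+n^2/2+O\bigl(\sqrt{nT\log n}+n\log n\bigr).
\end{align*}
In contrast, depth $T+\lceil\log(n+1)\rceil$ suffices if each node may send its ties to a fixed side. So the overhead is caused by the loss of control over ties, and not by the degenerate inputs themselves.

The square root has the following explanation. On a degenerate input, a long series of tests may all be ties, so that their answers mean nothing. A tie-proof algorithm cannot observe this directly. It has to check its partial output from time to time, and to repeat some work when a check fails. The first inequality shows that no algorithm escapes this trade-off, already with three weights.

\paragraph{Paper organization.}
Section~\ref{sec:math} collects the tools, and Section~\ref{sec:model} sets up the model and treats controlled ties. The lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:example} presents a small problem for which arbitrary ties turn binary search into exhaustive search. The upper bound is proved in Section~\ref{sec:existence}. Earlier work and the origin of our techniques are discussed in Section~\ref{sec:summary}.

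\section{Mathematical background}\label{sec:math}

Logarithms are binary. An \emph{algebraic set} is the set of real zeros of a family of polynomials, and hence of a single nonnegative polynomial. A proper algebraic subset of an irreducible algebraic set has smaller dimension. A set is \emph{semialgebraic} if membership is determined by the signs of finitely many polynomials. Besides the Stone--Weierstrass theorem, we use three standard results.

\begin{description}
\item[Finiteness] \cite[Theorem 2.7.2]{BCR}. Every closed semialgebraic set is a finite union of sets $\{f_1\ge0,\dots,f_r\ge0\}$ with polynomials $f_i$.

\item[\L ojasiewicz inequality] \cite[Section 2.6]{BCR}. Let $X\subseteq\RR^n$ be closed and semialgebraic, and let $f,g$ be polynomials such that $g$ vanishes at every zero of $f$ in $X$. Then $|g|^N\le R|f|$ on $X$ for some integer $N\ge1$ and some everywhere positive polynomial $R$.

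\item[Resolution of singularities] \cite{Hironaka}. Let $X$ be a reduced affine variety over $\RR$ of pure dimension $j$, with finitely many given rational functions. There is a smooth projective variety $V$, possibly disconnected, such that $X$ and $V$ have isomorphic dense open subsets and the zeros and poles of the functions lie in a simple normal crossing divisor of $V$. Components on which a function vanishes identically are exempt for that function.
\end{description}

The lower bounds rely on the behavior of a function at points with $1\gg t_1\gg\dots\gg t_k>0$.

\begin{definition}
Order the monomials in $t_1,\dots,t_k$ by the exponent of $t_k$, then by that of $t_{k-1}$, and so on. If $f$ is analytic near $0$, its \emph{leading sign} $\ls(f)$ is the sign of the coefficient of the least monomial occurring in its power series. We put $\ls(0)=0$.
\end{definition}

\begin{lemma}\label{lem:ls}
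\begin{itemize}
\item[a)] If $f(t_1,\dots,t_i,0,\dots,0)$ is not identically zero, then it has the same leading sign as $f$. Squaring all variables does not change the leading sign.
\item[b)] There is a character $\chi$ of the group $\{\pm1\}^k$ such that $f(s_1t_1,\dots,s_kt_k)$ has leading sign $\chi(s)\ls(f)$ for all $s$.
\item[c)] For finitely many functions there are points with positive coordinates, arbitrarily close to $0$, at which each function has its leading sign.
\end{itemize}
\end{lemma}

\paragraph{Proof.}
Parts a) and b) are read off from the least monomial. For c), write each nonzero function as $t_k^e\,(f_0(t_1,\dots,t_{k-1})+t_kf_1(t))$ with $f_0\ne0$. Choose $t_1,\dots,t_{k-1}$ for the functions $f_0$ by induction, and then choose $t_k$ small enough. \qed

\section{Decision trees and tie-proof algorithms}\label{sec:model}

We use the model of \cite{Jacobs} for one fixed problem structure, with weights $w\in\RR^n$. Each solution has a cost that is continuous in $w$. An algorithm is a finite binary tree with solutions at its leaves and a continuous branching function $v$ at each internal node. It goes left if $v(w)<0$ and right if $v(w)>0$. At a tie, a policy chooses the side. The tree is \emph{polynomial} or \emph{analytic} if all its branching functions are polynomials or real analytic functions on $\RR^n$, respectively.

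We say that $w$ \emph{can reach} a node $u$ if it does so under some policy. The set $F_u$ of these $w$ is defined by the non-strict inequalities along the path to $u$. Let $U_u$ be defined by the corresponding strict inequalities, and let $K_u$ be the closure of $U_u$.

Throughout, $A$ denotes a polynomial tree that never tests the zero polynomial. Its tie-free inputs are dense, so the sets $K_\lambda$ of its leaves $\lambda$ cover $\RR^n$. They describe the leaves to which an arbitrarily small perturbation can lead without ties.

\begin{definition}\label{def:sim}
A tree $B$ whose leaves are labeled with leaves of $A$ is a \emph{tie-proof simulation} of $A$ if $F_\mu\subseteq K_\lambda$ for each leaf $\mu$ of $B$ with label $\lambda$. At $\mu$ it returns the solution stored at $\lambda$. The number $D(n,T)$ is the least $d$ such that every $A$ on $\RR^n$ of depth at most $T$ has a polynomial tie-proof simulation of depth at most $d$.
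\end{definition}

The next lemma shows that this definition asks for neither too little nor too much, and that it captures tolerance of small errors.

\begin{lemma}\label{lem:model}
Let $\gamma:\RR^n\to\RR$ be continuous.
\begin{itemize}
\item[a)] If $A$ returns a solution of cost at most $\gamma(w)$ outside a null case, then a tie-proof simulation does so for all $w$ and all policies.
\item[b)] For every $A$ there is a problem with continuous semialgebraic costs for which $A$ is optimal on tie-free inputs, and for which every algorithm that is optimal under all policies is a tie-proof simulation of $A$.
\item[c)] An algorithm meets the bound $\gamma$ under all policies if and only if the following holds. For every compact $X$ and every $\eta>0$ there is a $\delta>0$ such that the cost is at most $\gamma+\eta$ on $X$, even if all tests with $|v(w)|\le\delta$ are answered arbitrarily.
\end{itemize}
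\end{lemma}

\paragraph{Proof.}
a) The points outside the null case are dense in the open set $U_\lambda$. By continuity, the solution at $\lambda$ meets the bound on all of $K_\lambda$.

b) Take the leaves with $K_\lambda\ne\emptyset$ as solutions, with costs $1+\dist(w,K_\lambda)$.

c) Suppose that for some $X$ and $\eta$ there is a violating run for each $\delta=1/i$. Along a subsequence, the runs end in the same leaf and the inputs converge. The limit can reach this leaf, and its cost there is at least $\gamma+\eta$. For the converse, take $X=\{w\}$ and let $\eta\to0$. \qed

If $A$ has affine branching functions, it can be made tie-proof by pruning. Working downwards, skip each test that has a constant sign on $U_u$. Every remaining leaf keeps its nonempty set $U_\lambda$, and now $F_\lambda=K_\lambda$. If arbitrary continuous tests are allowed, one can treat any $A$. At a node with children $u',u''$, test $\dist(w,K_{u'})-\dist(w,K_{u''})$, or skip the node if one of these sets is empty. In both cases the depth does not grow.

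Our point of comparison for polynomial trees is the cost of carrying out a symbolic perturbation when ties are under control.

\begin{theorem}\label{thm:controlled}
If $A$ has depth $T\ge1$, then there is a polynomial tree of depth at most $T+\lceil\log(n+1)\rceil$ which, when all ties go left, finds for every $w$ a leaf $\lambda$ of $A$ with $w\in K_\lambda$.
\end{theorem}

\paragraph{Proof.}
Choose $r\in\RR^n$ at which no top-degree homogeneous part of a branching function vanishes. In the expansion $v(w+\epsilon r)=\sum_iv_i(w)\epsilon^i$, the last coefficient is then a nonzero constant. So for all small $\epsilon>0$ the point $w+\epsilon r$ lies in one set $U_\lambda$, and $w\in K_\lambda$. At each node, the path to $\lambda$ follows the sign of the first nonzero $v_i(w)$.

Put $Z_n=\RR^n$, and suppose that an algebraic set $Z_j$ of dimension at most $j$ is given. For an irreducible component $Y$ of $Z_j$, let $v_Y$ be the first $v_i$ that does not vanish identically on $Y$. Let $e_Y\ge0$ be a polynomial whose zero set is the union of the other components. Put $v^{(j)}=\sum_Ye_Yv_Y$, and let $Z_{j-1}$ be the set of points of $Z_j$ at which $v^{(j)}$ vanishes for some branching function $v$. On $Y$ we have $v^{(j)}=e_Yv_Y\not\equiv0$. Hence $\dim Z_{j-1}\le j-1$, and $Z_{-1}=\emptyset$. On $Z_j\setminus Z_{j-1}$, the polynomial $v^{(j)}$ has the required sign.

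Since ties go left, one test of a nonnegative polynomial decides whether $w\in Z_j$. Find the $j$ with $w\in Z_j\setminus Z_{j-1}$ by binary search, and run $A$ with each $v$ replaced by $v^{(j)}$. \qed

\section{Null cases and arbitrary ties}\label{sec:lower}

We first show that the overhead must grow with the depth. The hard inputs lie on a flag of subspaces. On each subspace we can prescribe which outputs are permitted, and we use this freedom to forbid every long series of tests that neglects the subspace.

\begin{theorem}\label{thm:sqrt}
Let $n\ge3$, $T\ge1$ and $\rho=\lfloor(n-1)/2\rfloor$. There is a polynomial tree of depth $T$ on $\RR^n$ all of whose analytic tie-proof simulations have depth at least
\[
T+\sqrt{\rho T}-\max\{\rho+1,\;3+\log(\rho^2T)\}.
\]
\end{theorem}

\paragraph{Proof.}
We may assume $n=2\rho+1$, since an unused weight can be set to zero. Name the weights $z$ and $a_j,b_j$ for $2\le j\le\rho+1$, and put
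\[
\theta_1=z,\qquad \theta_j=\frac{a_j^2}{a_j^2+b_j^2}.
\]

\emph{The tree.}
The leaves of $A$ are the strings in $\{0,1\}^T$, and its internal nodes are the shorter strings. A set of leaves \emph{meets} a string $\beta$ if one of its members starts with $\beta$. Choose pairwise disjoint closed intervals $I_O\subseteq[0,1]$ of positive length, one for each nonempty set $O$ of leaves. A \emph{chain} is a sequence $O_1\supseteq\dots\supseteq O_j$ of such sets with $1\le j\le\rho+1$. Its \emph{box} is $I_{O_1}\times\dots\times I_{O_j}\times[0,1]^{\rho+1-j}$.

For an internal node $\beta$, let $X_{\beta0}$ be the union of the boxes of all chains whose last set meets $\beta0$ but not $\beta1$. Define $X_{\beta1}$ symmetrically. If two boxes intersect, then one chain extends the other, and their last sets are nested. Hence $X_{\beta0}$ and $X_{\beta1}$ are disjoint nonempty compact sets. Choose a polynomial $P_\beta$ that is negative on the first and positive on the second. The branching function at $\beta$ is $P_\beta(\theta)\prod_j(a_j^2+b_j^2)^e$, where $e\ge1$ clears the denominators. The left child is $\beta0$.

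Suppose that $\theta$ lies in the box of $O_1\supseteq\dots\supseteq O_j$. If $O_j$ meets the current node, then it also meets the child taken by $A$. Therefore $A$ ends in a leaf from $O_j$. In particular, all $2^T$ sets $U_\lambda$ are nonempty.

Let $Z_j$ be the subspace where $a_i=b_i=0$ for all $i>j$. Let $G(O_1,\dots,O_j)$ be the set of points of $Z_j$ at which $\theta_i$ is defined and interior to $I_{O_i}$ for all $i\le j$. This set is nonempty and open in $Z_j$. All tie-free inputs near one of its points have $\theta$ in the box of the chain. Thus
\begin{equation}\label{eq:permitted}
G(O_1,\dots,O_j)\cap K_\lambda=\emptyset\quad\text{for }\lambda\notin O_j.
\end{equation}
Scaling $(a_j,b_j)$ towards zero shows that $G(O_1,\dots,O_{j-1})$ lies in the closure of $G(O_1,\dots,O_j)$.

\emph{Subtrees of a simulation.}
Let $B$ be an analytic tie-proof simulation of depth $d=T+s$. Every label must occur, so $s\ge0$. The \emph{type} of an internal node is the least $j$ such that its function does not vanish identically on $Z_j$, or $\infty$ if there is none.

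As the sets of a chain are chosen one after the other, we choose points $w_j\in G(O_1,\dots,O_j)$. We require that no function of type $j$ vanishes at $w_j$, and that the functions of smaller type have the same nonzero signs as at $w_{j-1}$. The first condition excludes a nowhere dense subset of $Z_j$, and the second holds near $w_{j-1}$. So such a point exists.

Let $B_0=B$, and let $B_j$ be the subtree that $w_j$ can reach. All functions of type greater than $j$ vanish at $w_j$. Hence $B_j$ arises from $B_{j-1}$ by cutting off one child of every node of type $j$. By \eqref{eq:permitted}, all labels in $B_j$ belong to $O_j$. Moreover, every $\lambda\in O_\rho$ occurs in $B_\rho$, because the chain can be continued with $O_{\rho+1}=\{\lambda\}$.

\emph{The choice of the chain.}
Put $p=s+\lceil\log(2\rho d)\rceil$ and $O_0=\{0,1\}^T$. For $j=1,\dots,\rho$ proceed as follows. Call a node $u$ \emph{careless} if $B_{j-1}$ contains a downward path $u=u_0,u_1,\dots,u_p$ on which none of $u_0,\dots,u_{p-1}$ has type $j$. For each careless node select one such path. Obtain $O_j$ from $O_{j-1}$ by deleting all labels at or below the selected endpoints $u_p$.

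There are at most $2^i$ nodes at depth $i$, and each of them causes at most $2^{d-i-p}$ deletions. Over all rounds, at most $\rho d\,2^{d-p}\le2^{T-1}$ labels are deleted. So the sets remain nonempty, and $|O_\rho|\ge2^{T-1}$.

No careless node of round $j$ belongs to $B_j$. Otherwise its selected path would belong to $B_j$ as well, and $B_j$ would have a leaf with a deleted label. Consequently, any $p$ consecutive internal nodes on a path of $B_\rho$ include all the types $1,\dots,\rho$. Nodes of these types have only one child in $B_\rho$.

The tree $B_\rho$ has at least $2^{T-1}$ leaves, so some path contains at least $T-1$ nodes with two children. If this path has $h$ internal nodes, then
\[
T-1+\rho\lfloor h/p\rfloor\le h\le T+s .
\]
Since $h\ge T-1$, we have $\lfloor h/p\rfloor\ge T/p-1$, and hence $(s+\rho+1)\,p\ge\rho T$. One of the two factors is at least $\sqrt{\rho T}$. If $s\ge\sqrt{\rho T}$ we are done. Otherwise $d\le2\rho T$, so $p\le s+3+\log(\rho^2T)$, and the bound follows. \qed

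The second obstruction is present even for $T=1$. It rests on the fact that the closure of a single strict inequality can be arbitrarily complicated.

\begin{lemma}\label{lem:slice}
For every nonempty closed semialgebraic $C\subseteq\RR^m$ there is a polynomial $v(x,a,b)$ on $\RR^{m+2}$ such that $(x,0,0)$ lies in the closure of $\{v>0\}$ if and only if $x\in C$.
\end{lemma}

\paragraph{Proof.}
Write $C=\bigcup_{i=1}^p\{f_{i1}\ge0,\dots,f_{ir}\ge0\}$ with $r\ge1$. Put $g_{ih}=f_{ih}+b^2$ and $R=1+\sum_{i,h}(1+g_{ih}^2)$, and define
\[
P_i=\prod_{s\in\{\pm1\}^r}\Bigl(a-b\Bigl(2iR+\sum_hs_h\sqrt{g_{ih}}\Bigr)\Bigr),\qquad v=-\prod_iP_i .
\]
Each $P_i$ is even in every square root, so it is a real polynomial. If some $g_{ih}$ is negative, the factors of $P_i$ come in complex conjugate pairs, and $P_i\ge0$. For $x\notin C$ this happens for every $i$ in a neighborhood of $(x,0,0)$, so $v\le0$ there.

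Now let $x$ lie in the $i$th set, and let $b>0$. As a polynomial in $a$, the factor $P_i$ has only real roots, and the largest is simple. The roots of each $P_{i'}$ are at distance less than $bR$ from $2i'bR$, so different factors have no common root. Hence $v$ changes sign at the largest root of $P_i$. This root tends to $0$ with $b$. \qed

\begin{lemma}\label{lem:radicals}
For $k\ge1$ there is a compact semialgebraic $C\subseteq\RR^{k+1}$ with the following property. If $C$ is a union of $N$ sets, each defined by finitely many non-strict analytic inequalities, then $N\ge2^{k(k-1)/2}/((k+1)!)^2$.
\end{lemma}

\paragraph{Proof.}
For each $j\le k$ there is a set $S_j\subseteq\{\pm1\}^j$ with $|S_j|\ge2^{j-1}$ that contains no coset of size $(j+1)^2$ or more. To see this, let $e$ be least with $2^e\ge(j+1)^2$. There are at most $2^{j^2+j}$ cosets of size $2^e$. A uniformly random subset contains one of them with probability at most $2^{-j-1}$, and it has the required size with probability at least $1/2$.

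Consider sequences $\sigma=(\sigma_1,\dots,\sigma_j)$ with $\sigma_i\in\{\pm1\}^i$ and $0\le j\le k$. Let $C$ be the union, over $\sigma\in S_1\times\dots\times S_k$, of the graphs of the functions
\[
y=\sum_{1\le h\le i\le k}\sigma_{ih}\,x_i\,x_h^{1/2^i},\qquad x\in[0,1]^k .
\]
For any $\sigma$ of length $j$ define the polynomial map
\[
\phi_\sigma(t_1,\dots,t_j)=\Bigl(t_1^{2^j},\dots,t_j^{2^j},0,\dots,0,\sum_{1\le h\le i\le j}\sigma_{ih}\,t_i^{2^j}t_h^{2^{j-i}}\Bigr)\in\RR^{k+1}.
\]
If $\pi$ has length $j-1$ and $s\in\{\pm1\}^j$, then
\begin{align}
\phi_{\pi s}(t_1,\dots,t_{j-1},0)&=\phi_\pi(t_1^2,\dots,t_{j-1}^2),\label{eq:restrict}\\
\phi_{\pi s}(t_1,\dots,t_j)&=\phi_{\pi\mathbf 1}(s_1t_1,\dots,s_jt_j),\label{eq:flip}
\end{align}
where $\mathbf 1=(1,\dots,1)$.

Let $E=\{f_1\ge0,\dots,f_r\ge0\}$ be one of the $N$ sets. Say that $E$ \emph{accepts} $\sigma$ if $\ls(f_i\circ\phi_\sigma)\ge0$ for all $i$. By \eqref{eq:restrict} and Lemma~\ref{lem:ls}a, prefixes of accepted sequences are accepted. By \eqref{eq:flip} and Lemma~\ref{lem:ls}b, for fixed $\pi$ the vectors $s$ with $\pi s$ accepted form a coset or the empty set.

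This coset lies in $S_j$. Indeed, the monomials in the last coordinate of $\phi_\sigma$ are distinct, so different sequences of length $j$ give different polynomials. If $\pi s$ is accepted, Lemma~\ref{lem:ls}c gives a point $t\in(0,1)^j$ at which these polynomials take distinct values and $\phi_{\pi s}(t)\in E\subseteq C$. By the definition of $C$, this point equals $\phi_\sigma(t)$ for some $\sigma\in S_1\times\dots\times S_j$. Hence $\pi s=\sigma$.

So $E$ accepts at most $\prod_j(j+1)^2$ sequences of length $k$. On the other hand, each $\sigma\in S_1\times\dots\times S_k$ is accepted by one of the sets. To see this, apply Lemma~\ref{lem:ls}c to the functions of all $N$ sets, and take a set containing $\phi_\sigma(t)$. There are at least $2^{k(k-1)/2}$ such $\sigma$. \qed

\begin{theorem}\label{thm:square}
For $n\ge5$ and $T\ge1$ there is a polynomial tree of depth $T$ on $\RR^n$ all of whose analytic tie-proof simulations have depth at least $T+n^2/2-O(n\log n)$.
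\end{theorem}

\paragraph{Proof.}
Let $k=n-4$, take $C$ from Lemma~\ref{lem:radicals}, and take $v(x,a,b)$ from Lemma~\ref{lem:slice}. One weight $z$ remains. The tree finds the integer $i\in\{1,\dots,2^{T-1}\}$ nearest to $z$ by binary search, and then tests $v$. Let $\lambda_i$ be the leaf for $i$ and $v>0$.

In a tie-proof simulation, consider the union of the sets $F_\mu$ with label $\lambda_i$. It is closed and contained in $K_{\lambda_i}$. It contains $U_{\lambda_i}$, where no other label is permitted. So it equals $K_{\lambda_i}$. Setting $z=i$ and $a=b=0$ gives a representation of $C$ as in Lemma~\ref{lem:radicals}. Summing over $i$, the simulation has at least $2^{T-1+k(k-1)/2}/((k+1)!)^2$ leaves. \qed

\section{An example}\label{sec:example}

The trees of Section~\ref{sec:lower} have very large degree, and the costs supplied by Lemma~\ref{lem:model}b are not polynomials. An exponential gap already occurs in a much simpler problem.

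A business made the profit $x_0=1$ last year. Its profit in year $j$ will be
\[
x_j=a_jx_{j-1}-b_j,\qquad j=1,\dots,m,
\]
where the growth factors $a_j$ and the charges $b_j$ are nonnegative weights. We have to choose the year $l\in\{0,\dots,m\}$ after which to close it, at the cost $-(x_1+\dots+x_l)$.

If $x_j\le0$, then $x_{j+1}\le0$. So the last year with positive profit is optimal, and binary search finds it with $\lceil\log(m+1)\rceil$ tests, provided that zero is treated as negative. We claim that every analytic tree that is optimal under all policies has depth at least $m$. This is attained by comparing the $m+1$ costs one after the other.

Order the variables as $a_1,b_1,\dots,a_m,b_m$, and follow the path given by the leading signs of the tests, going either way at a zero function. The least monomial of $x_j$ is $a_1\cdots a_j$. By Lemma~\ref{lem:ls}c, some input with all $x_j>0$ can follow this path. Its leaf must therefore return $m$.

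For $0\le j\le m$ let $Z_j$ be the subspace where $a_i=b_i=0$ for all $i>j$. Define types as in the proof of Theorem~\ref{thm:sqrt}. If the path has fewer than $m$ tests, then some type $j\in\{1,\dots,m\}$ does not occur on it. By Lemma~\ref{lem:ls}a and c, there is a nonnegative $w\in Z_{j-1}$ at which the tests of type less than $j$ have their leading signs. Increase $b_j$ slightly. These signs persist, and all other tests on the path are ties. So the new input can reach the leaf. But now $x_j<0$ and all later profits are zero, so $j-1$ is a better solution than $m$. This proves the claim.

\section{Proof of existence}\label{sec:existence}

It remains to construct tie-proof simulations. We prove a statement about arbitrary closed semialgebraic sets. It applies to a tree $A$ after naming its leaves by strings and letting the unused strings denote the empty set.

\begin{theorem}\label{thm:upper}
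Let $n,T\ge1$, let $H=1+\frac12+\dots+\frac1n$, and let $K_\lambda\subseteq\RR^n$ be closed and semialgebraic for $\lambda\in\{0,1\}^T$. There is a polynomial tree of depth at most
\[
T+\frac{n(n+1)}2+2\sqrt{nTH}+n\bigl(\lceil\log(n+1)\rceil+2H+3\bigr)
\]
which, for every $w\in\bigcup_\lambda K_\lambda$ and every policy, returns a $\lambda$ with $w\in K_\lambda$.
\end{theorem}

The tree has two phases. After the first, membership in any union of the $K_\lambda$ can be decided by one test, provided that one knows how degenerate the input is. The second phase copes with not knowing this. The first phase rests on the following lemma, in which an \emph{$\mathcal F$-set} is a set determined by the signs of the polynomials in $\mathcal F$.

\begin{lemma}\label{lem:stratum}
Let $\mathcal F$ be a finite set of polynomials, and let $Z\subseteq\RR^n$ be algebraic of dimension at most $j$. There are an algebraic set $Z'\subseteq Z$ of dimension at most $j-1$ and a polynomial tree of depth at most $j+\lceil\log(j+1)\rceil$ with the following property. For each leaf $\mu$ and each $\mathcal F$-set $K$ there is a polynomial which, on $F_\mu\cap(Z\setminus Z')$, is positive inside $K$ and negative outside $K$.
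\end{lemma}

\paragraph{Proof.}
If $\dim Z<j$, take $Z'=Z$. Otherwise let $X$ be the reduced affine variety given by the $j$-dimensional components of $Z$. Resolve $X$ and the functions in $\mathcal F$, obtaining $V$ and a simple normal crossing divisor.

\emph{Grouping the components.}
For $c=j,j-1,\dots,2$, blow up the locus where the strict transforms of $c$ original components of the divisor meet. Before step $c$, at most $c$ of them pass through any point, so the center is a disjoint union of smooth strata. Afterwards at most $c-1$ pass through any point. Simple normal crossings are preserved. We keep the name $V$ for the result. Let $E_c$ be the final strict transform of the exceptional divisor of step $c$, and let $E_1$ be that of the original divisor. Each of $E_1,\dots,E_j$ is smooth, possibly disconnected or empty. Hence, near any point, each $f\in\mathcal F$ is either zero or a unit times a product of integer powers of local equations of $E_1,\dots,E_j$. Put $E=\bigcup_cE_c$.

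\emph{Charts.}
A finite set of scheme points of $V$ lies in an affine open set, and line bundles over a semilocal ring are trivial. So each finite set has a Zariski neighborhood on which every $E_c$ has a single equation. Choose such neighborhoods $V_0,\dots,V_j$ in turn, each containing the generic points of $V$ and of the part not yet covered. The dimension of that part drops each time, so the $V_a$ cover $V$. Let $u_{ac}$ be an equation of $E_c$ on $V_a$.

\emph{The tests.}
The set $M$ of real points of $V$ is compact. By Stone--Weierstrass, for any two disjoint compact subsets of $M$ there is a rational function, regular on $M$, that is positive on the first and negative on the second. Suppose that a compact set $L\subseteq M$ is covered by open sets $U$ and $U'$. Test such a function for $L\setminus U$ and $L\setminus U'$. The points of $L$ that can go left form a compact subset of $U$, and those that can go right form a compact subset of $U'$.

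By halving the list of charts in this way, $\lceil\log(j+1)\rceil$ tests confine the input to a compact set $L\subseteq M\cap V_a$ for a known $a$. Then test $u_{a1},\dots,u_{aj}$. Let $G$ be the set of points of $L\setminus E$ that are consistent with the answers. Each $u_{ac}$ has a fixed nonzero sign on $G$. So every point of $L$ has a neighborhood on whose intersection with $G$ all $f\in\mathcal F$ have constant signs. The part of $G$ whose signs define membership in $K$ and the rest of $G$ therefore have disjoint compact closures. Choose a rational function, regular on $M$, that is positive on the first and negative on the second.

\emph{Returning to $\RR^n$.}
We have used finitely many rational functions. Write each as $P/Q$ with polynomials $P,Q$, where $Q$ vanishes identically on no component of $X$. Choose a dense Zariski open subset of $X$ that is identified with an open subset of $V\setminus E$ and on which no $Q$ vanishes. Let $Z'$ consist of the real points of its complement in $X$ and the lower-dimensional components of $Z$. On $Z\setminus Z'$, each $P/Q$ has the sign of the polynomial $PQ$, which we use in its place. \qed

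For a string $\beta$ of length at most $T$, let $K_\beta$ be the union of the $K_\lambda$ such that $\lambda$ starts with $\beta$. Choose $\mathcal F$ so that these are $\mathcal F$-sets. Repeated use of Lemma~\ref{lem:stratum} gives algebraic sets
\[
\RR^n=Z_n\supseteq Z_{n-1}\supseteq\dots\supseteq Z_{-1}=\emptyset
\]
and $n+1$ trees. The first phase runs all these trees in succession, with at most $n(n+1)/2+n\lceil\log(n+1)\rceil$ tests. Fix its answers, and let $F$ be the closed semialgebraic set of inputs consistent with them. The \emph{level} of $w$ is the $\ell$ with $w\in Z_\ell\setminus Z_{\ell-1}$.

\begin{lemma}\label{lem:query}
For every $j\in\{0,\dots,n\}$ and every $\beta$ there is a polynomial test, called the query $(j,\beta)$, such that for all $w\in F$ and all policies:
\begin{itemize}
\item[(Y)] if the answer is yes and $\ell=j$, then $w\in K_\beta$;
\item[(N)] if the answer is no and $\ell\ge j$, then $w\notin K_\beta$.
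\end{itemize}
\end{lemma}

\paragraph{Proof.}
Let $q$ be the polynomial of Lemma~\ref{lem:stratum} for $Z_j$ and $K_\beta$. Let $g_i\ge0$ be a polynomial with zero set $Z_i$. The closed set $X=F\cap K_\beta\cap\{q\le0\}$ meets $Z_j$ only inside $Z_{j-1}$. By the \L ojasiewicz inequality, $g_{j-1}^N\le Rg_j$ on $X$. We test
\[
\tilde q=g_{j-1}^N\,q+(1+q^2)Rg_j
\]
and read the right branch as yes. On $Z_j\setminus Z_{j-1}$ the signs of $\tilde q$ and $q$ agree, which gives (Y). For (N), let $w\in(F\cap K_\beta)\setminus Z_{j-1}$. If $q(w)>0$, then $\tilde q(w)>0$. Otherwise $w\in X$, so at $w$ we have $Rg_j\ge g_{j-1}^N>0$ and $\tilde q\ge(1+q+q^2)Rg_j>0$. In both cases the answer is yes. \qed

\paragraph{Proof of Theorem~\ref{thm:upper}.}
We describe the second phase. Put $c=\lceil\sqrt{TH/n}\,\rceil$. The algorithm keeps a number $k$, a string $\beta$ of length $t$, and numbers $t_0,\dots,t_k\le t$ with $t_k=t$. Its invariant is that $\ell\le k$ and that $w\in K_{\beta'}$ for the prefix $\beta'$ of $\beta$ of length $t_\ell$. Initially $k=n$, the string is empty, and all $t_j$ are zero.

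A level $j<k$ is \emph{due} if $t-t_j\ge c(k-j)$, or if $t_j<t=T$. The algorithm repeatedly performs the first applicable step of the following three.
\begin{enumerate}
\item \emph{Check.} If some level is due, ask $(j,\beta)$ for the largest due $j$. On yes, set $t_j=t$. On no, the check \emph{fails}: decrease $k$ by one, and for this new $k$ cut $\beta$ to length $t_k$ and replace each $t_i$ by $\min\{t_i,t_k\}$.
\item \emph{Extend.} If $t<T$, ask $(k,\beta0)$. Append $0$ to $\beta$ on yes and $1$ on no, and increase $t_k$ by one.
\item \emph{Stop.} Return $\beta$.
\end{enumerate}
A successful check preserves the invariant by (Y). If $\ell=k$, then $w\in K_\beta$, so by (N) no check fails. Hence a failure justifies decreasing $k$, and shortening prefixes does no harm. An extension affects the invariant only if $\ell=k$, and then the answer is truthful. At the end all $t_j$ equal $T$, so $w\in K_\beta$.

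We now count the queries for an arbitrary sequence of answers. There are at most $n$ failures.

\emph{Extensions.}
Let $t^*,k^*$ be the values of $t,k$ just after an extension. No level was due before it, so
\[
t_j\ge t^*-c(k^*-j)\quad\text{for all }j\le k .
\]
These inequalities persist until the next extension, because a check only replaces $t_j$ by some $t_i$ with $i\ge j$. Taking $j=k$ shows that in this period the string loses at most $c$ times as many bits as there are failures. So at most $cn$ bits are lost in total, and there are at most $T+cn$ extensions.

\emph{Successful checks with $t=T$.}
After level $j$ passes such a check, $t_i=T$ for all $j\le i\le k$, because $j$ was the largest due level. So nothing is cut as long as $k\ge j$, and level $j$ is never due again. There are at most $n$ such checks.

\emph{Successful checks with $t<T$.}
Consider the potential
\[
\Phi=\sum_{j<k}\min\Bigl\{1,\frac{t-t_j}{c(k-j)}\Bigr\}\ge0,
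\]
which is initially zero. An extension raises it by at most $H/c$. A failure removes the term $j=k-1$ and increases none of the differences $t-t_j$. For $i=k-j\ge2$ it changes the denominator from $ci$ to $c(i-1)$, which raises the truncated term by at most $1/i$. So a failure raises $\Phi$ by at most $H$. A successful check never raises $\Phi$, and it lowers $\Phi$ by one if $t<T$. Hence there are at most $(T+cn)H/c+nH$ such checks.

Altogether the second phase makes at most
\[
T+cn+TH/c+2nH+2n\;\le\;T+2\sqrt{nTH}+2nH+3n
\]
queries. Adding the first phase gives the theorem. \qed

Theorems~\ref{thm:sqrt}, \ref{thm:square} and \ref{thm:upper} combine as follows.

\begin{corollary}
\begin{itemize}
\item[a)] For fixed $n\ge3$ and $T\to\infty$, we have $D(n,T)=T+\Theta(\sqrt T)$.
\item[b)] For all sufficiently large $n$ and all $T\ge1$, the overhead $D(n,T)-T$ is $\Omega(n^2+\sqrt{nT})$ and $O(n^2+\sqrt{nT\log n})$.
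\item[c)] As $n\to\infty$, we have $D(n,T)=(1+o(1))(T+n^2/2)$ uniformly in $T\ge1$.
\end{itemize}
\end{corollary}

\section{Summary, related work and open problems}\label{sec:summary}

A guarantee proved outside a null case can always be transferred from a polynomial decision tree to a tie-proof one. With controlled ties, the transfer costs logarithmically many tests in the number of weights. With arbitrary ties, the worst-case cost is quadratic in the number of weights and also grows with the square root of the depth.

\paragraph{Generalizations.}
Theorem~\ref{thm:upper} does not require the sets $K_\lambda$ to cover $\RR^n$. It therefore applies to any semialgebraic weight domain $W$ that is semi-open in the sense of \cite{Jacobs}. One takes for $K_\lambda$ the closure of the part of $U_\lambda$ in the interior of $W$. By Lemma~\ref{lem:model}c, our bounds also describe the depth needed to tolerate sufficiently small absolute errors in the comparisons, on compact sets of inputs.

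\paragraph{Discussion of related results.}
Symbolic perturbation in geometry goes back to Edelsbrunner and M\"ucke~\cite{EM} and Yap~\cite{Yap}. The perturbation along a fixed direction in Theorem~\ref{thm:controlled} is the one studied by Emiris and Canny~\cite{EC} and Seidel~\cite{Seidel}. These schemes, like the policies of \cite{Jacobs}, rely on exact signs.

The closest result on the number of tests is due to Kupfer~\cite{Kupfer}. He extends trees that test products of differences $w_i-w_j$ to inputs with ties, using $\lceil\log(\binom n2+1)\rceil$ additional exact tests. He notes that $\lceil\log(M+1)\rceil$ suffice for products of any $M$ fixed polynomials with prescribed signs at their zeros. Theorem~\ref{thm:controlled} has the same two steps, a binary search for the amount of degeneracy and then one test per original test. It covers all polynomial trees with a bound that depends only on $n$, whereas Kupfer's tests have the advantage of small arithmetic circuits. Grigoriev~\cite{Grigoriev} locates a point among $N$ realizable sign vectors with $O(\log N)$ polynomial tests. His method also detects zeros.

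Comparisons that may err on close numbers appear in the feasible real RAM of Brattka and Hertling~\cite{BH}. Ajtai, Feldman, Hassidim and Nelson~\cite{AFHN} study their cost for sorting and selection. We know of no earlier treatment of the depth of tie-proof simulations.

Lower bounds for non-strict analytic tests begin with Rabin's theorem that $n$ tests are needed for the orthant in $\RR^n$~\cite{Rabin}; see also \cite{MPR}. The passage to leading terms in Lemma~\ref{lem:ls} is a known technique~\cite{GKS}, and the coset structure behind it is that of fans in real algebra~\cite{ABR}. Br\"ocker and Scheiderer~\cite{Brocker,Scheiderer} showed that $n(n+1)/2$ inequalities suffice, and can be necessary, to describe a set defined by non-strict polynomial inequalities. Their theorem concerns a single conjunction and does not bound adaptive trees, but our quadratic term likewise arises as a sum over dimensions. Br\"ocker also showed that the number of pieces in the finiteness theorem is bounded in terms of $n$.

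Lemma~\ref{lem:slice} adapts the elimination of inequalities by one additional variable, due to Motzkin~\cite{Motzkin}. Separating semialgebraic sets after a resolution is an established method~\cite{AAB}, and Lemma~\ref{lem:query} is a pasting argument of the kind used in \cite{ABR}. Balancing the cost of checks against lost work is familiar from checkpointing~\cite{Young}. The point of Theorem~\ref{thm:sqrt} is that this balance is forced on all analytic trees.

\paragraph{Directions for future work.}
Our bounds on the overhead differ by a factor of order $\sqrt{\log n}$ when $T$ is much larger than $n^3$, and we do not know the growth of $D(2,T)-T$. It is also open how the worst case changes for bounded degree or for polynomial cost functions. Finally, one would like a tie-proof simulation whose arithmetic work, and not only whose depth, is polynomial in that of the given algorithm.

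\end{document}
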